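# RANKING WITHOUT ERROR: THE LARGEST TRANSITIVE SUBSET UNDER PAIR-DEPENDENT PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MAX-GAP rule compares two options on the criterion where their scores are farthest apart. Its verdicts can cycle, so a ranking of all the options may have to contradict some of them. We ask how many options can always be ranked without contradicting any. With $n$ options and a fixed number $m$ of criteria, the answer is $n^{\varepsilon(m)+o(1)}$ with $\varepsilon(m)\sim 1/\log_2 m$. Known arguments place this exponent only between $1/m$ and about $\log\log m/\log m$. For $2^{\sqrt{\log_2 n\,\log_2\log_2 n}}\le m\le n/4$ we determine the answer up to an absolute constant factor: it is $\Theta(\log m\cdot n^{1/\log_2 m})$. The lower bound comes from a balancing argument that finds two large blocks separated by one criterion. The upper bound places independent parities of random orders on the levels of a binary tree. The same law holds for hard-gated comparators with arbitrary weights. It fails for the softmax relaxation, whose exponent is polynomially small in $m$ at every finite positive sharpness.

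## 1 INTRODUCTION

A system that holds cyclic preferences and must publish a ranking has two ways out. It can rank everything and accept some errors, or it can rank a shortlist and make none. Take the score vectors $(0,1,2)$, $(1,2,0)$, $(2,0,1)$, which form a cycle under the MAX-GAP rule of FULCRUM (Anonymous, 2026). Two of the three can be ranked. Replace each vector by a tiny copy of the whole triple, and four of the nine can be ranked. Repeating this leaves an error-free shortlist of about $n^{0.63}$ options out of $n$.

The FULCRUM paper measures the first way out through its transitivity ceiling. This paper measures the second: *among $n$ options scored on $m$ criteria, how many can always be ranked in full agreement with the verdicts?* With two criteria all of them can. With $n$ criteria every tournament occurs, and only $\Theta(\log n)$ can. We determine what happens in between. Throughout, $\log$ has base 2. There are three contributions.

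- *Guarantee.* Every instance with $n\ge 2m$ has an error-free shortlist of size at least $\frac18\,t\,n^{1/t}$, where $t=\log(2m)$.
- *Optimality.* Some instances have none larger than $C\,t\,n^{1/t}$, where now $t=\lfloor\log(m/\lceil\log n\rceil)\rfloor$. This fixes the exponent asymptotically, leading constant included, and fixes the shortlist size up to a constant factor when $m$ is large.
- *Gates.* Learned weights under a hard gate change neither conclusion. A soft gate can force logarithmic shortlists with $O(\log^2 n)$ criteria, whereas a hard gate needs $n^{\Omega(1)}$.

Sections 2–5 give the setting and the statements. Appendix A contains the proofs.

## 2 PROBLEM SETTING AND THE GAP IN KNOWN BOUNDS

An *instance* is a finite set of options with scores $s(a)\in\mathbb R^m$. For an ordered pair put $d=s(a)-s(b)$. The instance is *robust* if, for every pair, $|d_h|$ has a unique, nonzero maximum. MAX-GAP declares $a\succ b$ when $d_h>0$ on that criterion. The same selection appears as the top-1 case of the salient feature model (Bower & Balzano, 2020).

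Robustness loses nothing when the score vectors are distinct. A fixed tie-break is reproduced by multiplying the criteria by factors close to 1 that decrease along the priority order.

**Definition 1 (Rankable set).** A set of options is *rankable* if it can be listed so that no option beats an earlier one. Let $R_m(n)$ be the minimum, over robust instances with $n$ options and $m$ criteria, of the size of the largest rankable set. The *ranking exponent* is
$$\varepsilon(m)=\liminf_{n\to\infty}\frac{\log R_m(n)}{\log n}.$$

The function $R_m(n)$ is nondecreasing in $n$ and nonincreasing in $m$. Lemma 6 shows that the lower limit is a limit. In argumentation terms, when all options attack one another, a set is rankable exactly when each of its nonempty subsets has a stable extension.

Every tournament on $n$ vertices has a transitive subtournament on more than $\log n$ vertices (Stearns, 1959), and some have none larger than $2\log n+1$ (Erdős & Moser, 1964). Polynomial guarantees are known for semi-algebraic relations (Alon et al., 2005), semilinear graphs (Tomon, 2021) and graphs of bounded VC dimension (see Sun et al., 2026). The closest analogue of our question concerns the majority of $k$ linear orders. There Milans et al. (2011) gave an upper bound of order $\log\log k/\log k$ on the exponent, and Shapira & Yuster (2026) gave a lower bound of order $1/k$.

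We know of no earlier treatment of MAX-GAP. The existing methods give
$$\frac1m\;\le\;\varepsilon(m)\;\le\;(1+o(1))\frac{\log\log m}{\log m}.\tag{1}$$
For the left side, the wins on one criterion form a partial order, and $m$ partial orders covering all pairs contain a chain of length $n^{1/m}$ (compare Cooper, 2004). For the right side, realize an Erdős–Moser tournament on $m$ vertices by Theorem 4(b) of Anonymous (2026), and substitute it into itself as Milans et al. do. Neither side of (1) has the correct order.

## 3 THE PARITY TREE CONSTRUCTION

Our hard instances let a binary tree decide the level at which a pair is compared. Each level then uses its own random data.

**Definition 2 (Parity tree).** Fix integers $t\ge2$ and $D\ge1$. The options are $n\le2^D$ distinct strings $a\in\{0,1\}^D$. For each option $a$ and level $j\le D$, draw $x^j(a)$ independently and uniformly from $[0,1]^t$. There are $D2^t$ criteria, indexed by a level $j$ and a vector $\eta\in\{\pm1\}^t$:
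$$s_{j,\eta}(a)=\Big(\prod_{i=1}^t\eta_i\Big)\big(\Lambda_j a_j+\langle\eta,x^j(a)\rangle\big),\qquad \Lambda_j=2t(D+1-j).$$

**Lemma 1 (Verdicts of the parity tree).** *The instance is almost surely robust. Suppose $a$ and $b$ first differ at position $j$, with $a_j=1$ and $b_j=0$. Then $a\succ b$ if and only if $x^j_i(a)<x^j_i(b)$ for an even number of coordinates $i$.*

Independence between levels multiplies the number of criteria by $D$. This is affordable because the exponent depends only on $\log m$.

## 4 LOWER AND UPPER BOUNDS

### 4.1 Large rankable sets always exist

**Lemma 2 (Two blocks, one criterion).** *Let $q\ge1$. A robust instance with at least $2mq+1$ options has disjoint sets $A,B$ of size $q$ and a criterion $h$ such that $h$ decides every pair in $A\times B$ in favour of $A$.*

**Theorem 1 (Guarantee).** *If $n\ge2m$ and $t=\log(2m)$, then $R_m(n)\ge\frac18\,t\,n^{1/t}$.*

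Lemma 2 follows a plan of Alon et al. (2005): divide the points evenly among cones, then choose a popular dual cone. Their argument uses exponentially many cones. Here $2m$ suffice, namely the sectors of a tropical hyperplane (Develin & Sturmfels, 2004). The balanced apex is a tropical centerpoint (Jaggi et al., 2008), which we obtain by the weight adjustment of Aurenhammer et al. (1998). Theorem 1 follows by recursing inside both blocks.

### 4.2 The guarantee is sharp

Let $\eta_0,\eta_1,\dots$ be independent uniform signs, write $\|X\|_t=(\mathbb E|X|^t)^{1/t}$, and put
$$\gamma_i=\Big\|\frac{\eta_0+\dots+\eta_i}{i+1}\Big\|_t,\qquad H(l)=\prod_{i=1}^l\frac1{1-\gamma_i}.$$

**Lemma 3 (Anti-concentration of parity matrices).** *Let $x_1,\dots,x_k,y_1,\dots,y_l$ be independent and uniform in $[0,1]^t$. Let $P_{ab}\in\mathbb F_2$ be the parity of the number of coordinates in which $x_a$ is below $y_b$. For every matrix $\Gamma\in\mathbb F_2^{k\times l}$,*
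$$\Pr[P=\Gamma]\le\left(H(\min(k,l))\Big/\binom{k+l}{l}\right)^{t}.$$

The probability that all the $x_a$ lie above all the $y_b$ in every coordinate is $\binom{k+l}{l}^{-t}$. Thus, up to the factor $H^t$, no pattern of verdicts is more likely than complete separation. The binomial coefficients telescope along any binary tree, which gives the next theorem. The proof of Lemma 3 combines Fourier inversion and Hölder's inequality, in the manner of Halász (1977), with the classical representation of ordered spacings (Rényi, 1953).

**Theorem 2 (Matching construction).** *Let $t\ge2$ and $D\ge1$ be integers. If $m\ge D2^t$ and $n\le2^D$, then $R_m(n)\le C\,t\,n^{1/t}$, where $C=3e^{15}$.*

**Corollary 1 (Size of the largest rankable set).**

*(a) As $m\to\infty$,*
$$\log m-(2+o(1))\log\log m\;\le\;\frac1{\varepsilon(m)}\;\le\;\log m+1 .$$

*(b) For large $n$ and $2^{\sqrt{\log n\,\log\log n}}\le m\le n/4$, with absolute implied constants,*
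$$R_m(n)=\Theta\big(\log m\cdot n^{1/\log m}\big).$$

*(c) For $m=m(n)$, we have $R_m(n)=O(\log n)$ if and only if $m\ge n^{\Omega(1)}$.*

**Remark 1 (Three criteria).** The exponent in Theorem 1 need not be exact for small $m$. The MAX-GAP verdict is the sign of $\max_hd_h+\min_hd_h$. For $m=3$ this number is the median of $d_1+d_2$, $d_1+d_3$ and $d_2+d_3$. This change of coordinates is invertible, so three criteria realize exactly the majority tournaments of three linear orders. Milans et al. (2011) show that these always contain a transitive set of size $\sqrt n$, and that for square $n$ some contain none larger than $2\sqrt n-1$. Hence $\varepsilon(3)=1/2$.

## 5 HARD AND SOFT LEARNABLE COMPARATORS

Anonymous (2026) also defines two trainable comparators. Each attaches to criterion $c$ a utility $f_c(a)=W_c\cdot s(a)+\lambda\sigma_a$, where $\sigma_a$ is a strength, and declares $a\succ b$ when $z(a,b)>0$:
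$$z_{\rm hard}=f_c(a)-f_c(b)\quad\text{for } c=\arg\max_h|d_h|,$$
$$z_{\rm soft}=\sum_c\operatorname{softmax}_c\big(\beta|d_c|+\theta_c\big)\,\big(f_c(a)-f_c(b)\big).$$
We extend Definition 1 by minimizing over the weights, strengths and biases $\theta_c$ as well. The soft gate does not require robustness.

**Proposition 1 (Hard gate).** *For the hard gate, Theorem 1 holds with $4m$ in place of $2m$, and Theorem 2 holds unchanged. Consequently Corollary 1 holds with $\log m+2$ in place of $\log m+1$.*

At $\beta=0$ the soft gate is a single utility, with exponent 1. As $\beta\to\infty$ it converges on each robust instance to the hard gate, whose exponent is about $1/\log m$. For large $m$ its own exponent $\varepsilon_\beta(m)$ lies far below both.

**Theorem 3 (Soft gate).** *For every $0<\beta<\infty$ and $m\ge2$,*
$$\frac1{3m+2}\le\varepsilon_\beta(m)\le O\Big(\frac{\log m}{\sqrt m}\Big).$$
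*Moreover, $O(\log^2n)$ criteria suffice for an instance on $n$ options whose rankable sets all have size $O(\log n)$. The implied constants are absolute, and the upper bounds hold already for $W=I$, $\theta=0$, $\lambda=0$.*

The soft gate adds up the outcomes of many independent copies of the three-option cycle. The hard gate consults one criterion per pair, and Lemma 2 exploits exactly this.

## 6 CONCLUSION

**Limitations.** The bounds are worst-case and say nothing about a particular dataset or fitted model. The constructions are probabilistic, and the constant $C$ is not optimized. We do not know whether the $\log\log m$ term in Corollary 1(a) is needed. For the soft gate, the exponent is shown to be $m^{-\Theta(1)}$, but the power is not determined.

**Conclusion.** Under MAX-GAP and its hard-gated extensions, the guaranteed error-free shortlist has size $n^{(1+o(1))/\log m}$. Halving the exponent requires roughly squaring the number of criteria. The softmax relaxation does not preserve this guarantee.

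## REPRODUCIBILITY STATEMENT

No claim depends on computation. Apart from textbook facts, the proofs of Theorems 1 and 2 use only the bound of Stearns quoted in Section 2. Theorem 3 also uses two published results, stated in Appendix A.8.

## REFERENCES

Noga Alon, János Pach, Rom Pinchasi, Radoš Radoičić, and Micha Sharir. Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory, Series A*, 111(2):310–326, 2005.

Anonymous. FULCRUM: Pair-dependent preferences beyond transitive rankings. Submission to ICLR 2027, 2026.

Franz Aurenhammer, Friedrich Hoffmann, and Boris Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20(1):61–76, 1998.

Amanda Bower and Laura Balzano. Preference modeling with context-dependent salient features. In *International Conference on Machine Learning (ICML)*, 2020.

Joshua N. Cooper. Erdős–Hajnal sets and semigroup decompositions. arXiv:math/0408397, 2004.

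Mike Develin and Bernd Sturmfels. Tropical convexity. *Documenta Mathematica*, 9:1–27, 2004.

Paul Erdős and Leo Moser. On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 9:125–132, 1964.

Gábor Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.

Martin Jaggi, Gabriel Katz, and Uli Wagner. New results in tropical discrete geometry. Manuscript, 2008.

Bernard Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1(2):188–197, 1991.

Kevin G. Milans, Daniel H. Schreiber, and Douglas B. West. Acyclic sets in $k$-majority tournaments. *Electronic Journal of Combinatorics*, 18(1):P122, 2011.

Alfréd Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

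Asaf Shapira and Raphael Yuster. On Ramsey properties of $k$-majority tournaments. Preprint, 2026.

Richard Stearns. The voting problem. *American Mathematical Monthly*, 66(9):761–763, 1959.

Shuang Sun, Yan Wang, and Jiasheng Zeng. A single-exponential Erdős–Hajnal bound for graphs of bounded VC-dimension. arXiv:2607.09049, 2026.

Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

István Tomon. Ramsey properties of semilinear graphs. arXiv:2102.12464, 2021.

## A PROOFS

### A.1 Lemma 1 (verdicts of the parity tree)

Put $\delta=x^j(a)-x^j(b)$. Almost surely no coordinate of $\delta$ vanishes. On criterion $(j,\eta)$ the score difference is $(\prod_i\eta_i)(\Lambda_j+\langle\eta,\delta\rangle)$, and the second factor is positive. Within level $j$ the gap is therefore largest exactly at $\eta=\operatorname{sign}\delta$, where it exceeds $\Lambda_j$.

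At earlier levels the gaps are at most $t<\Lambda_j$. At later levels they are at most $\Lambda_{j+1}+t<\Lambda_j$. So $(j,\operatorname{sign}\delta)$ is the unique deciding criterion, and it favours $a$ exactly when $\prod_i\operatorname{sign}\delta_i=1$. □

### A.2 Lemma 2 (two blocks, one criterion)

Let $n$ be the number of options and $M=2m$. List the functions $s_1,\dots,s_m,-s_1,\dots,-s_m$ as $u_1,\dots,u_M$. For $w\in\mathbb R^M$ define
$$\Phi(w)=\sum_a\max_k\big(u_k(a)-w_k\big)+\frac nM\sum_kw_k .$$
A maximum is at least the average, so $\Phi\ge0$. A convex piecewise linear function that is bounded below attains its minimum. Fix a minimizer $w$.

Let $A_k$ be the set of options $a$ for which $k$ attains $\max_j(u_j(a)-w_j)$. Let $B_k$ be the set for which $k$ attains the corresponding minimum. Lowering $w_k$ by a small $\delta>0$ changes $\Phi$ by $\delta(|A_k|-n/M)$, so $|A_k|\ge n/M$ for every $k$. The sets $B_k$ cover the options, so some $k$ has $|B_k|\ge n/M$. For this $k$ both sets have at least $q+1$ members.

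For $a\in A_k$, $b\in B_k$ and any $j$, subtracting the two defining inequalities gives
$$u_k(a)-u_k(b)\ge u_j(a)-u_j(b).$$
Hence $u_k(a)-u_k(b)=\|s(a)-s(b)\|_\infty$, which is positive when $a\ne b$. This cannot hold for both orders of a pair, so $|A_k\cap B_k|\le1$. Delete the common option if there is one, and keep $q$ members of each set. If $u_k=s_h$, these are $A$ and $B$. If $u_k=-s_h$, exchange their names. □

### A.3 Theorem 1 (guarantee)

By Lemma 2, it suffices to apply the following lemma with $M=2m$.

**Lemma 4 (Recursion).** *Let $M\ge2$ be an integer and $t=\log M$. Suppose that, for each $q\ge1$, every set of at least $Mq+1$ options contains disjoint sets $A,B$ of size $q$ such that no member of $B$ beats a member of $A$. If there are $n\ge M$ options, then some rankable set has size at least $\frac18tn^{1/t}$.*

*Proof.* For $q\le n$, let $g(q)$ be the largest size of a rankable subset guaranteed in every set of $q$ options. Then $g$ is nondecreasing. Orienting any ties arbitrarily, the bound of Stearns gives $g(q)\ge\log q$.

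Concatenating rankings from $A$ and $B$ gives $g(Mq+1)\ge2g(q)$. Since $My-1\ge M(y-1)+1$, it follows that
$$g(My-1)\ge2g(y-1)\qquad\text{for integers } y\ge2 \text{ with } My\le n.$$

If $n<2M$, then $g(n)\ge t$ and $n^{1/t}\le4$, which is enough. Otherwise choose $j\ge0$ with $2M\le n/M^j<2M^2$, and put $y=\lfloor n/M^j\rfloor$. Then $g(n)\ge2^jg(y-1)\ge2^jt$, and
$$2^j=(M^j)^{1/t}>\Big(\frac n{2M^2}\Big)^{1/t}\ge\frac{n^{1/t}}8. \qquad\square$$

### A.4 Lemma 3 (anti-concentration of parity matrices)

Exchanging the two families transposes $P$ and almost surely adds the constant $t$ to every entry. It therefore suffices to prove the bound with $H(l)$ for all $k$ and $l$. For $g\in\mathbb R^{l+1}$ put
$$N(g)=\Big\|\sum_{p=0}^l\eta_pg_p\Big\|_t .$$
This is a norm, and it is invariant under permutations of the coordinates.

*One row.* Condition on $y_1,\dots,y_l$. In coordinate $i$ these points cut $[0,1]$ into intervals whose lengths, listed from the top, form a vector $g^i=(g^i_0,\dots,g^i_l)$. Let $v^i_p\in\mathbb F_2^l$ be the indicator of the $p$ points that are highest in coordinate $i$. A row of $P$ equals $\sum_iv^i_{p_i}$, where the $p_i$ are independent and $\Pr[p_i=p]=g^i_p$.

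For $\xi$ uniform in $\mathbb F_2^l$ and any $v\in\mathbb F_2^l$, Fourier inversion gives
$$\Pr[\text{row}=v]=\mathbb E_\xi\Big[(-1)^{\xi\cdot v}\prod_{i=1}^t\phi_i(\xi)\Big],\qquad\phi_i(\xi)=\sum_{p=0}^lg^i_p(-1)^{\xi\cdot v^i_p}.$$
For fixed $i$, we have $v^i_0=0$, and $v^i_1,\dots,v^i_l$ are linearly independent. So the signs attached to $p=1,\dots,l$ are independent and uniform. Multiplying $\phi_i$ by one further independent sign shows that $\|\phi_i\|_t=N(g^i)$. By Hölder's inequality,
$$\Pr[\text{row}=v]\le\prod_{i=1}^tN(g^i).$$

*All rows.* Given the $y_b$, the $k$ rows are independent. The vectors $g^1,\dots,g^t$ are independent and uniform on the simplex $\Delta=\{g\in\mathbb R_{\ge0}^{l+1}:\sum_pg_p=1\}$. Removing the conditioning gives
$$\Pr[P=\Gamma]\le\big(\mathbb E\,[N(g)^k]\big)^t,\qquad g\text{ uniform on }\Delta.\tag{2}$$

*The moment.* Let $e_i\in\Delta$ have its first $i+1$ entries equal to $1/(i+1)$, so that $N(e_i)=\gamma_i$. The nonincreasing vectors in $\Delta$ form the simplex with vertices $e_0,\dots,e_l$, and the nonincreasing rearrangement of $g$ is uniform on that simplex. It can therefore be written as $\sum_iz_ie_i$ with $z$ uniform on $\Delta$. The triangle inequality gives $N(g)\le\sum_iz_i\gamma_i$.

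For nonnegative integers with $k_0+\dots+k_l=k$, the Dirichlet integral is
$$\mathbb E\prod_iz_i^{k_i}=\frac{l!\,\prod_ik_i!}{(k+l)!}.$$
Expand the $k$-th power, and use $\gamma_0=1$ and $\gamma_i<1$ for $i\ge1$:
$$\mathbb E\,[N(g)^k]\le\binom{k+l}l^{-1}\sum_{k_1+\dots+k_l\le k}\ \prod_{i=1}^l\gamma_i^{k_i}\le\binom{k+l}l^{-1}H(l).$$
Substituting into (2) completes the proof. □

### A.5 Theorem 2 (matching construction)

**Lemma 5 (Size of $H$).** *Let $t\ge2$. Then $H(l)\le(3t)^l/l!$ for $l<t$, and $H(l)\le e^{7\sqrt{tl}}$ for $l\ge t$.*

*Proof.* Let $S_j$ be the mean of $j$ independent signs. The inequality $y\le e^{y-1}$ gives
$$\mathbb E|S_j|^t\le2e^{-t}\cosh^j(t/j)=2\Big(\frac{1+e^{-2t/j}}2\Big)^j.$$
For $2\le j\le t$ this is at most $2(0.57)^j\le(2/3)^{j-1}$. Hence
$$\gamma_i\le(2/3)^{i/t}\le1-\frac i{3t}\qquad(1\le i<t),$$
which proves the first bound.

The sequence $\gamma_i$ is nonincreasing, because a mean is the average of its leave-one-out means. So for $i\ge t$ we have $\gamma_i\le\gamma_{t-1}\le5/6$. Khintchine's inequality also gives $\gamma_i\le\sqrt{t/i}$. On $[0,5/6]$ we have $-\ln(1-\gamma)\le2.2\gamma$. Since $H(t-1)\le(3e)^t$, for $l\ge t$ we obtain
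$$\ln H(l)\le2.1\,t+2.2\sum_{i=t}^l\sqrt{t/i}\le2.1\,t+4.4\sqrt{tl}\le7\sqrt{tl}.\qquad\square$$

*Proof of Theorem 2.* Take the parity tree, adding constant criteria if $m>D2^t$. Fix a sequence of $r$ distinct options. Let $E$ be the event that each of them beats all the later ones.

*Factorization.* Split these options according to the first position at which their strings are not all equal, and recurse in both parts. This gives a binary tree with $r$ leaves. At an internal node $\nu$, let the two parts have sizes $k_\nu\ge l_\nu$.

By Lemma 1, the event $E$ prescribes the whole parity matrix between the two parts. This matrix depends only on the vectors $x^j(a)$ with $a$ below $\nu$ and $j$ the splitting position of $\nu$. Distinct nodes use disjoint sets of these vectors, so their matrices are independent. Put
$$h_\nu=\min\Big\{\binom{k_\nu+l_\nu}{l_\nu},\,H(l_\nu)\Big\}.$$
Over any subtree with $l$ leaves, the product of the binomial coefficients telescopes to $l!$. Lemma 3 and the trivial bound 1 on a probability therefore give
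$$\Pr[E]\le\Big(\frac1{r!}\prod_\nu h_\nu\Big)^t.\tag{3}$$

*Nodes with $l_\nu<t$.* Call a subtree *small* if it has fewer than $t$ leaves. The maximal small subtrees partition the leaves. A node with $l_\nu<t$ either lies in one of them or has one of them as its smaller part. Assign the node to that subtree.

Consider a maximal small subtree with $l$ leaves. Its own nodes contribute at most $l!\le t^l$ to $\prod h_\nu$. Its parent, if assigned to it, contributes at most $(3t)^l/l!$ by Lemma 5. In either case the total is at most $(3t)^l$. So all nodes with $l_\nu<t$ together contribute at most $(3t)^r$.

*Nodes with $l_\nu\ge t$.* For $y\ge1$, a binary tree with $r$ leaves has at most $\max(0,r/y-1)$ nodes with $l_\nu\ge y$. This follows by induction. If the root counts, both parts have at least $y$ leaves, and we add their bounds and 1. If it does not, the smaller part contains no such node.

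Thus the $i$-th largest value of $l_\nu$ is at most $r/i$, and at most $r/t$ nodes have $l_\nu\ge t$. It follows that
$$\sum_{\nu:\,l_\nu\ge t}\sqrt{tl_\nu}\le\sum_{i\le r/t}\sqrt{tr/i}\le2r.$$
By Lemma 5 these nodes contribute at most $e^{14r}$.

*Union bound.* Insert both estimates and $r!\ge(r/e)^r$ into (3). There are at most $n^r$ sequences, so the expected number for which $E$ holds is at most
$$\Big(n\,\big(3e^{15}t/r\big)^t\Big)^r.$$
This is less than 1 for the least integer $r>3e^{15}t\,n^{1/t}$. Hence some robust outcome has no rankable set of that size. □

### A.6 Corollary 1 (size of the largest rankable set)

Call an instance *stable* if its verdicts are strict and survive all sufficiently small changes of the scores. Robust MAX-GAP instances are stable, remain robust under such changes, and can be scaled down freely.

**Lemma 6 (Substitution).** *Fix a comparator that depends only on $d$. Suppose a tournament on $n_0\ge2$ options has no rankable set larger than $r_0$, and has stable realizations with arbitrarily small scores. Then for every $n$ there is an instance on $n$ options with no rankable set larger than $r_0\,n^{\log r_0/\log n_0}$.*

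*Proof.* Give the tuple $(a_1,\dots,a_p)$ the scores $s^{(1)}(a_1)+\dots+s^{(p)}(a_p)$. Choose the realizations $s^{(i)}$ successively, so small that the later terms together do not alter any verdict of an earlier one. Two tuples are then compared at their first differing position.

Within a rankable set, each prefix has at most $r_0$ continuations by one symbol. So the set has at most $r_0^p$ members. Take $p=\lceil\log n/\log n_0\rceil$ and keep any $n$ tuples. □

For MAX-GAP, the lemma bounds the upper limit of $\log R_m(n)/\log n$ by each of its terms with $n\ge2$. The limit therefore exists. Below, put $L=\log m$.

(a) Theorem 1 gives $1/\varepsilon(m)\le L+1$. For the other side take $D=\lceil L^2\log(CL)\rceil$ and $t=\lfloor L-\log D\rfloor$, so that $t=L-(2+o(1))\log L$. Theorem 2 with $n=2^D$ and Lemma 6 give
$$\varepsilon(m)\le\frac1t+\frac{\log(Ct)}D\le\frac1t+\frac1{t^2}\le\frac1{t-1}.$$

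(b) Apply Theorem 1 with $t=L+1$, and Theorem 2 with $D=\lceil\log n\rceil$ and $t=\lfloor L-\log D\rfloor$. In both cases $|t-L|=O(\log\log n)=o(L)$, and
$$\Big|\frac{\log n}t-\frac{\log n}L\Big|=O\Big(\frac{\log n\,\log\log n}{L^2}\Big)=O(1).$$
So both bounds are $\Theta(L\,n^{1/L})$.

(c) For fixed $0<\delta<1$, large $n$ and $m=\lceil n^\delta\rceil$, part (b) gives $R_m(n)=\Theta(\delta2^{1/\delta}\log n)$ with absolute constants. The factor $\delta2^{1/\delta}$ tends to infinity as $\delta\to0$. Monotonicity in $m$ gives both directions. □

### A.7 Proposition 1 (hard gate)

We use a *halving step*. Let $A,B$ be disjoint sets of size $2q$, and let $f$ be a real function on their union. Sort the union by $f$. One set has at least $q$ members in the upper half, and the other then has at least $q$ in the lower half. We obtain subsets of size $q$ between which $f(a)-f(b)$ is always nonnegative or always nonpositive.

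Among $4mq+1$ options, Lemma 2 gives two sets of size $2q$ between which the gate always selects the same criterion $h$. The halving step with $f_h$ verifies the hypothesis of Lemma 4 for $M=4m$. The upper bounds persist because $W=I$, $\lambda=0$ is MAX-GAP. The calculations of A.6 then apply with $L+2$ in place of $L+1$. □

### A.8 Theorem 3 (soft gate)

We use two published results.

- **(F1)** (Alon et al., 2005.) Any two finite multisets $U,V\subset\mathbb R^p$ have sub-multisets $U',V'$, each containing at least a $2^{-(p+1)}$ fraction, such that $\langle u,v\rangle$ is either nonnegative on all of $U'\times V'$ or negative on all of it.
- **(F2)** (Maurey, 1991; Talagrand, 1995.) Let $\xi=(\xi_1,\dots,\xi_q)$ consist of independent random vectors of Euclidean norm at most 1. If $F$ is convex and $K$-Lipschitz in the Euclidean norm, then $\Pr[|F(\xi)-\mathbb EF(\xi)|\ge u]\le C_0e^{-c_0u^2/K^2}$ for all $u>0$, with absolute constants $C_0,c_0>0$.

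*Lower bound.* Let $M=2^{3m+2}$, and split $Mq$ options into two equal sets. Apply the halving step of A.7 to each of $s_1,\dots,s_m$. This leaves sets $A,B$ of size $2^{2m+1}q$ and signs $\eta_c$ such that $|d_c|=\eta_cd_c$ on $A\times B$. There $z_{\rm soft}$ has the sign of
$$\sum_ce^{\theta_c}\,e^{\beta\eta_cs_c(a)}\,e^{-\beta\eta_cs_c(b)}\,\big(f_c(a)-f_c(b)\big).$$
This is the inner product of a vector in $\mathbb R^{2m}$ depending on $a$ with one depending on $b$. By (F1), the hypothesis of Lemma 4 holds with this $M$. Hence $\varepsilon_\beta(m)\ge1/(3m+2)$.

*Upper bound: the instance.* We may assume that $q=\lfloor(m-1)/3\rfloor$ is large. Put $w_0=(0,1,2)$, $w_1=(1,2,0)$, $w_2=(2,0,1)$, and fix any $\alpha>0$. Give each option an independent uniform word $x\in\mathbb Z_3^q$ and the scores $\alpha(w_{x_1},\dots,w_{x_q})$.

With $W=I$, $\theta=0$, $\lambda=0$, the verdict is the sign of $\sum_cd_ce^{\beta|d_c|}$. For words $x,y$ this sum equals
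$$2\alpha\big(e^{2\alpha\beta}-e^{\alpha\beta}\big)\,\omega(x,y),\qquad\omega(x,y)=\sum_{h=1}^q\psi(y_h-x_h),$$
where $\psi(0)=0$ and $\psi(\pm1)=\pm1$. One further criterion, with distinct and sufficiently small values in a fixed order, settles the pairs with $\omega=0$ and changes no other verdict. Any remaining criteria are set to zero. The resulting tournament does not depend on $\alpha$, so it has stable realizations with arbitrarily small scores.

*Upper bound: no large one-sided pair.* Let $k=\lfloor\sqrt q\rfloor$. Below, $c_1,c_2,c_3$ are positive absolute constants. We claim that independent uniform words $x^1,\dots,x^k,y^1,\dots,y^k$ satisfy
$$\Pr\big[\omega(x^i,y^j)\ge0\text{ for all }i,j\big]\le e^{-c_3q}.\tag{4}$$

Note that $\frac{\sqrt3}2\psi(u)=\sin(2\pi u/3)$. Let $\xi(x)\in\mathbb R^{2q}$ have blocks $(\cos\frac{2\pi x_h}3,\sin\frac{2\pi x_h}3)$. Let $Y$ be the $k\times2q$ matrix whose $j$-th row has blocks $(\sin\frac{2\pi y^j_h}3,-\cos\frac{2\pi y^j_h}3)$. Then $(Y\xi(x))_j=\frac{\sqrt3}2\omega(x,y^j)$.

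The blocks of $Y$ are independent unit vectors with mean zero. For unit vectors $u,v$, Hoeffding's inequality gives $\Pr[u^\top Yv>4\sqrt q]\le e^{-8q}$. A union bound over $\frac14$-nets of sizes at most $9^k$ and $9^{2q}$ shows that the operator norm satisfies $\|Y\|\le8\sqrt q$, except with probability at most $e^{-q}$.

Fix such a $Y$, and put $F(\xi)=\sum_j\max(0,-(Y\xi)_j)$. This function is convex and $8\sqrt{kq}$-Lipschitz. For uniform $x$, each $\omega(x,y^j)$ is a sum of $q$ independent variables uniform on $\{-1,0,1\}$. Hence $\mathbb EF(\xi(x))\ge c_1k\sqrt q$, and (F2) gives
$$\Pr[F(\xi(x))=0]\le C_0e^{-c_2k}.$$
The event in (4) requires $F(\xi(x^i))=0$ for all $i$. Its probability is therefore at most $e^{-q}+(C_0e^{-c_2k})^k$, which proves (4) for large $q$.

*Upper bound: conclusion.* Take $n_0=\lfloor e^{c_3\sqrt q/3}\rfloor$ options. The top and bottom halves of a rankable set of size $2k$ would satisfy the event in (4). Since $n_0^{2k}e^{-c_3q}<1$, some outcome has no such set.

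For a given $n$, choose $q=O(\log^2n)$ with $n_0\ge n$ and keep $n$ of the options. All rankable sets then have size $O(\log n)$. For fixed $m$, Lemma 6 gives
$$\varepsilon_\beta(m)\le\frac{\log(2k)}{\log n_0}=O\Big(\frac{\log m}{\sqrt m}\Big).\qquad\square$$
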